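# A Sharp Crosstalk Threshold for Relaxed Power Control in the OSNR Game with Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how much crosstalk the relaxed parallel update algorithm (r-PUA) of Pan and Pavel tolerates when prices and amplifier gains may be retuned at every iteration. We consider $m\ge3$ channels, a relaxation parameter at most $1/m$, bounded utility weights, and normalized crosstalk coefficients bounded by a constant below one. If the spread of these coefficients stays uniformly below $2/(m(3+\ln m))$, all feasible trajectories merge exponentially. For constant parameters, this gives global convergence to the Nash equilibrium (NE) at all prices. The threshold $2/(m\ln m)$ is asymptotically sharp, even when all the retuned games share an NE. It is sharp within a factor of two when only prices and utility weights vary. For constant parameters, crosstalk coefficients up to $1/(6(m-1))$ suffice on trajectories whose best responses switch between zero and positive values only finitely often.**

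***Index Terms*—OSNR, Nash game, best response, global convergence, switched systems.**

## I. INTRODUCTION

Noncooperative games provide decentralized rules for optimizing the optical signal-to-noise ratio (OSNR) in wavelength-multiplexed links, [1], [2]. Pan and Pavel, [3], included the power capacity of the fiber by adding a common barrier to the channel costs. They proposed r-PUA, in which each of the $m$ channels moves a fraction $\mu$, typically $1/m$, of the way to its best response. In their simulations r-PUA converges and respects the capacity. Their convergence theorem for it is local, however, and requires an inequality involving the prices and the unknown Nash equilibrium (NE). Their global result concerns the unrelaxed algorithm with two channels.

Prices in this game are tuning parameters. They are adjusted to meet OSNR targets, [3], and gain profiles can be adjusted as well, [2]. A useful guarantee should survive such adjustments. We therefore ask: *how much crosstalk can r-PUA tolerate if the link is retuned arbitrarily while the algorithm runs?*

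Existing global results do not settle this, even for constant prices. The results in [4], [5] concern gradient algorithms, and [5] assumes a monotone pseudo-gradient. Without crosstalk the game is aggregative, and r-PUA is a Cournot adjustment process, [6], [7]. Ghosh, [8], recently obtained sharp continuous-time convergence conditions for aggregative games, and for games with weak mutual influence. The robust results in [9] and the time-varying results in [10] rest on small-gain or contraction conditions on the best response. Here crosstalk destroys the aggregative structure. Moreover, the barrier can drive all $m-1$ slopes of each best response close to $-1$, so mutual influence is strong.

We show that the asymptotic answer is $2/(m\ln m)$, a logarithmic factor below the diagonal dominance level $1/(m-1)$ used in [3]. The logarithm is the largest distance that a weighted mean can travel in an averaging process dual to r-PUA. The matching counterexample uses prices to store power deviations of sizes proportional to $1/j$, with alternating signs, on successive channels.

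Section II recalls the game. Section III introduces time-varying parameters and describes the best response. Section IV gives the convergence and nonconvergence results, which are discussed in Section V. Conclusions follow, and the longer proofs are collected in the Appendix.

## II. BACKGROUND: OSNR GAME AND r-PUA

We use the model of [3]. A link with $N$ amplifiers and capacity $P_0$ carries the channels $\mathcal M=\{1,\dots,m\}$, where $m\ge3$. For a vector $x$, write $\bar x=\sum_jx_j$ and $\bar x_{-i}=\bar x-x_i$. The feasible power vectors form the set $\mathbb P=\{p\ge0:\bar p<P_0\}$. The gains $G_i>0$ and amplifier noise powers $ASE_{v,i}>0$ define the system matrix

$$\Gamma_{ij}=\sum_{v=1}^N\frac{G_j^v}{G_i^v}\frac{ASE_{v,i}}{P_0}.$$

Channel $i$ has input noise $n_{0,i}>0$ and minimizes

$$J_i(p)=\alpha_ip_i+\frac1{P_0-\bar p}-\beta_i\ln\Big(1+\frac{\lambda_ip_i}{n_{0,i}+\sum_{j\ne i}\Gamma_{ij}p_j}\Big),$$

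where $\alpha_i,\beta_i,\lambda_i>0$. We refer to $\alpha_i$ and the utility weight $\beta_i$ together as *prices*. Define the normalized noise and crosstalk by

$$\nu_i=n_{0,i}/\lambda_i,\qquad E_{ij}=\Gamma_{ij}/\lambda_i\quad(j\ne i),\qquad E_{ii}=0.$$

The uniqueness theorem in [3] assumes

$$E_{ij}<1/(m-1),\tag{1}$$

together with restrictions on the prices.

For $p\in\mathbb P$, strict convexity gives a unique best response $b_i(p)\in[0,P_0-\bar p_{-i})$. With $[y]_+=\max(y,0)$, it is characterized by the optimality condition

$$b_i=[H_i(A_i)-\nu_i-(Ep)_i]_+,\tag{2}$$

where

$$A_i=P_0-\bar p_{-i}-b_i\in(0,P_0],\qquad H_i(A)=\frac{\beta_iA^2}{1+\alpha_iA^2}.$$

An NE is a fixed point of $b$ in $\mathbb P$. It is *inner* if all its powers are positive. Unlike [3], we allow best responses to be zero.

*Algorithm 1 (r-PUA):* Choose $p(0)\in\mathbb P$ and set

$$p(k+1)=(1-\mu)p(k)+\mu\,b(p(k)).$$

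Throughout, $0<\mu\le1/m$. A superscript $+$ denotes the value at the next iteration.

## III. GAME WITH TIME-VARYING PARAMETERS

### A. Schedules and Crosstalk Spread

A *schedule* assigns values to all parameters other than $m$ and $P_0$ at each iteration, and r-PUA uses the current game. We make one assumption on schedules.

(A.1) There are constants $\beta_0<\infty$ and $e_0<1$ such that $\beta_i\le\beta_0$ and $E_{ij}\le e_0$ at every iteration.

Let $\underline e_i$ and $\overline e_i$ be the minimum and maximum of $E_{ij}$ over $j\ne i$. The *crosstalk spread* is

$$\kappa=\max_i\frac{\overline e_i-\underline e_i}{1-\underline e_i}.$$

Under (A.1), $\kappa\le\max_{i,j}E_{ij}$. For a flat gain profile, $\kappa=0$.

We measure deviations in the norm

$$\|x\|=\max_{\mathcal S\subsetneq\mathcal M}\Big|\sum_{j\in\mathcal S}x_j\Big|,$$

which satisfies $\|x\|\le\|x\|_1\le2\|x\|$.

### B. Properties of the Best Response

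*Lemma 1:* Under every schedule, r-PUA remains in $\mathbb P$.

*Proof:* Let $p^{(i)}\in\mathbb P$ be $p$ with $p_i$ replaced by $b_i(p)$. Then $p^+=(1-m\mu)p+\mu\sum_ip^{(i)}$ is a convex combination of points of $\mathbb P$. ■

*Remark 1:* No $\mu>1/m$ has this property, since $b_i(0)\to P_0$ as $\beta_i\to\infty$.

*Lemma 2:* Assume (A.1), and put $d=(1-e_0)/(1+2\beta_0P_0)$. The difference $x=p-p'$ of two trajectories satisfies, at each iteration,

$$x_i^+=x_i-\mu\,[\,d_i(x_i+\xi_i)+t_i\bar x\,]\tag{3}$$

for some $d_i\in[d,1]$, with $t_i=1-d_i$ and $|\xi_i|\le\kappa\|x\|$.

*Proof:* Subtract the two instances of (2). Let $\chi_i\in[0,1]$ be the resulting secant slope of $[\cdot]_+$, and $h_i\in[0,2\beta_0P_0]$ that of $H_i$. Solving gives

$$b_i(p)-b_i(p')=-\sum_{j\ne i}C_{ij}x_j,\qquad C_{ij}=\frac{\chi_i(h_i+E_{ij})}{1+\chi_ih_i}\in[0,1].\tag{4}$$

We have $C_{ij}=t_i+d_iF_{ij}$, where

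$$d_i=\frac{1-\chi_i\underline e_i}{1+\chi_ih_i},\qquad F_{ij}=\frac{\chi_i(E_{ij}-\underline e_i)}{1-\chi_i\underline e_i}\in[0,\kappa].$$

Take $\xi_i=\sum_{j\ne i}F_{ij}x_j$. ■

## IV. CONVERGENCE AND ITS LIMITS

### A. Global Convergence

The next lemma concerns the adjoint of (3). Its main bound needs no positive lower bound on the $d_i$, which makes the convergence condition independent of prices.

*Lemma 3:* Let $\gamma(0)$ be the indicator vector of a nonempty set $\mathcal S\subsetneq\mathcal M$, and let

$$\gamma_i^+=\gamma_i-\mu\Big[d_i\gamma_i+\sum_jt_j\gamma_j\Big],$$

with arbitrary $d_i(k)\in[0,1]$ and $t_i=1-d_i$. Then

$$\mu\sum_{k\ge0}\sum_id_i(k)|\gamma_i(k)|\le\frac m2(3+\ln m).$$

If all $d_i(k)\ge d$, then also $|\gamma_i(k)|\le(1-\mu d)^k$.

*Proof:* See Appendix, part 1.

*Theorem 1:* Suppose that a schedule satisfies (A.1) and that, for a constant $q<1$,

$$\kappa\le\frac{2q}{m(3+\ln m)}\tag{5}$$

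at every iteration. Then any two r-PUA trajectories satisfy

$$\|p(k)-p'(k)\|\le\frac2{1-q}\Big(\frac{1+q}2\Big)^{\lfloor k/T\rfloor}\|p(0)-p'(0)\|,$$

where $T=\lceil\frac1{\mu d}\ln\frac4{1-q}\rceil$ and $d$ is as in Lemma 2.

*Proof:* Write (3) as $x(k+1)=\Phi_kx(k)-\mu\Delta_k\xi(k)$, where $\Delta_k=\operatorname{diag}(d_i(k))$ and $\Phi_k=I-\mu(\Delta_k+t(k)\mathbf 1^T)$. Fix $k$, $n$ and $\mathcal S$. Let $\gamma(0)$ be the indicator of $\mathcal S$, and set $\gamma(l+1)=\Phi_{k+n-1-l}^T\gamma(l)$. Then

$$\sum_{j\in\mathcal S}x_j(k+n)=\gamma(n)^Tx(k)-\mu\sum_{l=0}^{n-1}\gamma(l)^T\Delta_{k+n-1-l}\,\xi(k+n-1-l).$$

Put $M_k=\sup_{l\ge k}\|x(l)\|$, which is finite by Lemma 1. Lemmas 2 and 3 give

$$\|x(k+n)\|\le2(1-\mu d)^n\|x(k)\|+qM_k.$$

Taking the supremum over $n\ge0$ gives $M_0\le2\|x(0)\|/(1-q)$. Taking it over $n\ge T$ gives $M_{k+T}\le\frac{1+q}2M_k$. ■

In particular, if the games of such a schedule share an NE, every trajectory converges to it.

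*Corollary 1:* Let the parameters be constant, with $E_{ij}<1$ and $\kappa<2/(m(3+\ln m))$. For all prices, the game has a unique NE, and r-PUA converges to it exponentially from every point of $\mathbb P$.

*Proof:* Apply Theorem 1 to $p(k)$ and $p(k+1)$. Then $u(k)=b(p(k))-p(k)$ decays exponentially, so $p(k)$ converges exponentially to some $p^*$. If $\bar p^*=P_0$, then $A_i=P_0-\bar p-u_i\to0$. By (2), $b_i\to0$ for all $i$, so $p^*=0$, a contradiction. Thus $p^*\in\mathbb P$, and it is an NE because $b$ is continuous by (4). Theorem 1 excludes a second NE. ■

### B. Sharpness of the Threshold

The constant $2$ in (5) cannot be increased, even for arbitrarily small gain variations.

*Theorem 2:* Fix $\varrho>0$. Fix $c_0>2$ in case (a) below, or $c_0>4$ in case (b). For all sufficiently large $m$ and every $\mu\in(0,1/m]$, there is a schedule on a single-amplifier link with the following properties:

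- The gains lie in $[1,1+\varrho]$, and the prices lie in a compact subset of $(0,\infty)$.
- Condition (1) and the bound $\kappa\le c_0/(m\ln m)$ hold at every iteration.
- All the games share an NE $p^*$, but some r-PUA trajectory stays bounded away from $p^*$.

The two cases are:

(a) Only prices and gains vary, and $p^*$ is inner.

(b) Only prices vary, and some channels have zero power at $p^*$.

If $\varrho$ is large enough in terms of $c_0$, one can also require $E_{ij}\le c_0/(m\ln m)$ for all $i,j$.

*Proof:* See Appendix, parts 2 and 3.

Thus the supremum of the spread bounds that guarantee merging of trajectories, under all schedules satisfying (A.1), is

$$\frac{2+o(1)}{m\ln m}.$$

If only prices vary, the numerator lies between $2+o(1)$ and $4+o(1)$.

### C. Constant Parameters

For constant parameters, the logarithm can be removed on a large class of trajectories.

*Theorem 3:* Let the parameters be constant, with arbitrary prices and $E_{ij}\le1/(6(m-1))$. Consider an r-PUA trajectory along which each channel's best response is either eventually positive or eventually zero. This trajectory converges to an NE. Moreover, every inner NE is locally exponentially stable.

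*Proof:* See Appendix, part 4.

*Remark 2:* For large $m$, each game constructed for Theorem 2(a) satisfies this crosstalk bound. Hence $p^*$ is locally exponentially stable in each of them separately.

## V. DISCUSSION

Condition (5) restricts only differences between crosstalk coefficients. On a link with a reasonably flat gain profile, it follows from (1).

*Corollary 2:* Let $4\le m\le500$. Suppose that the $\beta_i$ are bounded and that, at every iteration, (1) holds and the end-to-end gain ripple $(G_{\max}/G_{\min})^N$ is at most 1 dB. Then Theorem 1 applies with $q=0.99$.

*Proof:* The formula for $\Gamma$ gives $\underline e_i/\overline e_i\ge10^{-0.1}$. With (1), this yields $\kappa\le0.206/(m-2)$. Also $m(3+\ln m)/(m-2)\le9.6$. To check this, bound $m/(m-2)$ and $3+\ln m$ separately on $\{4\}$, $[5,15]$, $[16,100]$ and $[101,500]$. ■

For constant parameters on such links, (1) alone gives global exponential convergence. Neither the price restrictions nor the NE-dependent inequality of [3] is needed. Prices enter Theorem 1 only through the rate.

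## VI. CONCLUSIONS

Under arbitrary retuning subject to (A.1), r-PUA tolerates a crosstalk spread of $(2+o(1))/(m\ln m)$ and no more. For large $m$, diagonal dominance alone does not protect the algorithm against changing prices. Two questions are left open. One is the exact constant, between $2$ and $4$, when only prices vary. The other is whether (1) gives convergence of every trajectory on every link when the parameters are constant.

## APPENDIX

### 1) Proof of Lemma 3

We bound the total movement in an averaging process. Such quantities were studied for general averaging systems by Chazelle, [11]. The function $D$ below is a Lyapunov function of the kind used for Cournot adjustment, [6], [7]. We need a quantitative estimate of its decrease.

Set $f_0(0)=0$, $f_i(0)=\gamma_i(0)$, and

$$f_i^+=f_i+\mu d_i(f_0-f_i),\qquad f_0^+=f_0+\mu\sum_jt_j(f_j-f_0).$$

Then $\gamma_i=f_i-f_0$. All updates are convex combinations, so all values stay in $[0,1]$. If every $d_i\ge d$, each update gives weight at least $\mu d$ to $f_0$. The range of $f_0,\dots,f_m$ then contracts by the factor $1-\mu d$, which proves the second assertion.

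Define

$$c=\frac{\sum_{i=1}^mf_i-f_0}{m-1},\qquad g_i=f_i-c\quad(i\in\mathcal M).$$

Direct calculation gives

$$\bar g=f_0-c,\qquad c^+=c+\mu\bar g,\qquad g_i^+=(1-\mu d_i)g_i-\mu t_i\bar g.$$

Since $a:=c(0)=|\mathcal S|/(m-1)\le1$, the mean $c$ stays in $[0,1]$. Since $\gamma_i=g_i-\bar g$,

$$\mu d_i|\gamma_i|\le|g_i|-|g_i^+|+|c^+-c|.\tag{6}$$

It remains to bound the total variation of $c$.

Let $D=\max\{\sum_i[g_i]_+,\sum_i[-g_i]_+\}$. If $\bar g=0$, then $c^+=c$ and $D^+\le D$. Suppose $\bar g>0$, so that

$$D=\sum_i[g_i]_+=\sum_i[-g_i]_++\bar g.$$

Take any $\ell\ge\max(\bar g,\max_ig_i)$, and put $\theta=\mu\bar g/\ell\le\mu$. Then

$$[g_i^+]_+\le(1-\theta)[g_i]_+,\qquad[-g_i^+]_+\le[-g_i]_++\mu\bar g-\theta[g_i]_+.$$

Indeed, the left sides are convex in $t_i$, so it suffices to check $g_i^+=(1-\mu)g_i$ and $g_i^+=g_i-\mu\bar g$. Both cases follow from $\theta\le\mu$ and $\theta[g_i]_+\le\mu\bar g$. Summing and using $m\mu\le1$ gives

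$$D^+\le D\,(1-|c^+-c|/\ell).\tag{7}$$

The case $\bar g<0$ is symmetric.

The choice $\ell=D$ gives

$$|c^+-c|\le D-D^+.\tag{8}$$

If $c$ rises, we may also choose $\ell=1-c$. Put $\varphi(c)=c(1-c)$. Provided $D^+>0$, (7) gives

$$\ln\frac D{D^+}\ge\int_c^{c^+}\frac{dy}{1-y}\ge\int_c^{c^+}4y\,dy=2|c^+-c|-2[\varphi(c^+)-\varphi(c)].\tag{9}$$

If $c$ falls, the choice $\ell=c$ gives the same final bound.

Initially,

$$\sum_i|g_i|=2(m-1)\varphi(a)+a,\qquad D=\frac{|\mathcal S|(m-|\mathcal S|)}{m-1}\in[1,m/2].$$

By (9), the steps ending with $D>1/2$ contribute at most $\frac12\ln m+\frac14-\varphi(a)$ to the variation of $c$. The next step contributes at most $\mu\le1/m$. By (8), all later steps together contribute at most $1/2$. Summing (6) and using $\varphi\le1/4$ yields

$$\mu\sum_{k,i}d_i|\gamma_i|\le(m-2)\varphi(a)+a+1+\frac{3m}4+\frac m2\ln m\le m+\frac32+\frac m2\ln m.$$

This is at most $\frac m2(3+\ln m)$ for $m\ge3$. ■

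### 2) An Idealized System for Theorem 2

Fix $\eta\in(0,1/40)$ and $\tau\in\{0,1\}$. Put

$$r=\lceil28/\eta^2\rceil,\qquad n=\lfloor\eta m\rfloor,\qquad\Lambda=\Big(\frac{1+\tau}4-9\eta\Big)\ln m,$$

with $m$ large enough that $n>r$. In particular, $\mu\le\eta$. We call channels $1,\dots,n$ *stores* and the others *drivers*. Let $\mathcal E$ and $\mathcal O$ be the sets of even and odd indices in $(r,n]$. Let $\mathcal V$ be the subspace on which $x_1=\dots=x_r$ and $x_{n+1}=\dots=x_m$.

A *command* $(j,w)$, with $r\le j\le n$ and $w\in\{1,-\tau\}$, acts on $\mathcal V$ by

$$x_i^+=\begin{cases}x_i-\mu\bar x,&i\le j,\\(1-\mu)x_i,&j<i\le n,\\(1-\mu)x_i+\mu w/(m-n),&i>n.\end{cases}\tag{10}$$

*Lemma 4:* For all sufficiently large $m$ and every $\mu\in(0,1/m]$, there are $x(0)\in\mathcal V$, a periodic sequence of commands and $\delta_0>0$ with the following property. If each command is executed with an additive error in $\mathcal V$ of maximum norm at most $\delta_0$, then at all times

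$$|x_i|\le1,\qquad|\bar x|\le1,\qquad\sum_{j\in\mathcal E}x_j\ge\Lambda,\qquad\sum_{j\in\mathcal O}x_j\le-\Lambda.\tag{11}$$

If $\tau=0$, the drivers have $x_i(0)\ge0$.

*Proof:* Put $z_i=x_i$ for $i\le n$, $z_{n+1}=0$, and $Y_l=lz_{l+1}-\sum_{i\le l}z_i$. Then $Y_{r-1}=0$ and $Y_l-Y_{l-1}=l(z_{l+1}-z_l)$. Hence

$$z_j=\frac{Y_{j-1}}j-\sum_{l=j}^{n-1}\frac{Y_l}{l(l+1)}-\frac{Y_n}n,\qquad r\le j\le n.\tag{12}$$

The coefficients in (12) sum to zero, and their absolute values sum to $2/j$. Each driver has $x_i=(\bar x+Y_n)/(m-n)$. Thus $(Y_r,\dots,Y_n,\bar x)$ are coordinates on $\mathcal V$. In these coordinates, (10) reads

$$\begin{aligned}Y_l^+&=Y_l&&(l<j),\\(Y_l+\bar x)^+&=(1-\mu)(Y_l+\bar x)+\mu w&&(l\ge j),\\\bar x^+&=(1-\mu(j+1))\bar x+\mu(jz_{j+1}-Y_j+w).\end{aligned}\tag{13}$$

If all $|Y_l|\le2$, then $|jz_{j+1}-Y_j+w|\le7$. In that case $|\bar x|\le7/r$ implies $|\bar x^+|\le(1-\mu)7/r$.

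Set targets $\sigma_l=1$ for odd $l$ and $\sigma_l=-\tau$ for even $l$, where $r\le l\le n$. Let $e_l=|Y_l-\sigma_l|$, and define the box

$$\mathcal B=\{e_l\le6\eta\text{ for all }l,\ |\bar x|\le7/r\}.$$

The *pulse* $U_j$ repeats the command $(j,\sigma_j)$ for the least number $k_0$ of steps such that $1-(1-\mu)^{k_0}\ge\eta$. After $k\le k_0$ steps, put $\theta=1-(1-\mu)^k\le2\eta$. As long as $|\bar x|\le7/r$, (13) gives

$$|Y_l(k)-(1-\theta)Y_l(0)-\theta\sigma_j|\le14/r\le\eta^2/2\qquad(l\ge j).\tag{14}$$

Choose $K$ with $(1-\eta)^K\le1/12$. Define finite command sequences, read from left to right, by

$$W_{n+1}=\text{empty},\qquad W_j=W_{j+1}(U_jW_{j+1})^K.$$

We claim that $W_j$, started in $\mathcal B$, has three properties:

- It leaves $Y_l$ unchanged for $l<j$.
- It keeps all $e_l\le7\eta$ and $|\bar x|\le7/r$ throughout.
- It ends in $\mathcal B$, with $e_l\le\eta$ for $l\ge j$.

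We use downward induction on $j$. Each pulse $U_j$ starts in $\mathcal B$ with $e_l\le\eta$ for $l>j$. By (14), during the pulse these errors are at most $\eta+4\eta+\eta^2/2\le6\eta$, while $e_j\le7\eta$. Thus $|Y_l|\le2$, which preserves the bound on $\bar x$ at the next step. The full pulse replaces $e_j$ by at most $(1-\eta)e_j+\eta^2/2$, so it ends in $\mathcal B$. The following $W_{j+1}$ restores the higher coordinates without changing $Y_j$. After $K$ rounds, $e_j\le\eta/2+6\eta(1-\eta)^K\le\eta$. This proves the claim.

Consequently, $W_r$ maps the compact set $\mathcal B$ into its interior relative to $\mathcal V$. By continuity, there is $\delta_0>0$ such that $W_r$, executed with errors at most $\delta_0$, maps $\mathcal B$ into itself and keeps $e_l\le8\eta$ and $|\bar x|\le1$ throughout. Start at $Y=\sigma$, $\bar x=0$, and repeat $W_r$ forever. The first two bounds in (11) and the assertion about $x(0)$ follow from the coordinate formulas.

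Finally, substitute $\sigma_l=\frac{1-\tau}2-\frac{1+\tau}2(-1)^l$ in (12). For $j>r$, the constant part cancels, and $\sum_{l=j}^{n-1}(-1)^{l-j}/(l(l+1))\ge0$. Allowing for the errors $e_l\le8\eta$, we obtain

$$(-1)^jx_j\ge\frac{(1+\tau)/2-16\eta}j-\frac1n.$$

The sum of the right side over either $\mathcal E$ or $\mathcal O$ is $(\frac{1+\tau}4-8\eta)\ln m-O_\eta(1)$. This exceeds $\Lambda$ for large $m$. ■

### 3) Proof of Theorem 2

Take $\tau=1$ in case (a) and $\tau=0$ in case (b). We construct the schedule recursively, together with a trajectory $p(k)=p^*+\varepsilon x(k)$ that follows the commands of Lemma 4. Constants are chosen in the order $\eta$, $m$, $\delta_0$, $\delta$, $\varepsilon$, with the last two sufficiently small.

*The link.* Give all channels the same input noise and amplifier noise. Let $G^{\mathcal E}$ equal $1+\varrho$ on $\mathcal E$ and $1$ elsewhere, and define $G^{\mathcal O}$ likewise. We use only convex combinations of these profiles, so drivers always have gain $1$. Choose a common constant $\lambda_i$ for the drivers such that their rows are

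$$E_{ij}=aG_j\quad(j\ne i),\qquad a=\frac1{(m-n)(\varrho\Lambda-2)}.$$

Choose a common constant $\lambda_i$ for the stores, so large that their entries $E_{ij}$ are always at most $\delta$. For small $\delta$,

$$\kappa\le\frac{a\varrho}{1-a}=\frac{1+o(1)}{(1-\eta)(\frac{1+\tau}4-9\eta)\,m\ln m},\qquad E_{ij}\le a(1+\varrho).$$

For small $\eta$ and large $m$, this gives all the stated bounds on $\kappa$ and $E$, including the one for large $\varrho$.

By (11), a driver has $(Ex)_i\le-1/(m-n)$ under $G^{\mathcal O}$, and $(Ex)_i\ge1/(m-n)$ under $G^{\mathcal E}$. Let the current command be $(j,w)$. In case (a), choose the convex combination of the profiles for which the drivers have $(Ex)_i=-w/(m-n)$. In case (b), always use $G^{\mathcal O}$.

*The prices.* Let $p^*$ divide the power $P_0-\delta$ equally among all channels in case (a), and equally among the stores in case (b). For $y>0$ and $0<h<2y/\delta$, the positive prices

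$$\alpha_i=\delta^{-2}\Big(\frac{2y}{h\delta}-1\Big),\qquad\beta_i=y(\alpha_i+\delta^{-2})\tag{15}$$

give $H_i(\delta)=y$ and $H_i'(\delta)=h$. All the choices below satisfy $h<2y/\delta$ for small $\delta$. For fixed $\delta$, they keep the prices in a compact subset of $(0,\infty)$, uniformly in $k$ and small $\varepsilon$.

For each channel with $p_i^*>0$, take $y=p_i^*+\nu_i+(Ep^*)_i$. Take $h=\delta^{-1/2}$ if $i\le j$, and $h=\delta$ otherwise. By (2), $b_i(p^*)=p_i^*$. For small $\varepsilon$, (4) applies to $p$ and $p^*$ with $\chi_i=1$, and $h_i\to h$ uniformly as $\varepsilon\to0$. Therefore

$$\frac{b_i(p)-p_i^*}\varepsilon=O(\sqrt\delta)+\begin{cases}-\bar x_{-i},&i\le j,\\0,&j<i\le n,\\w/(m-n),&i>n\text{ in case (a)},\end{cases}$$

where the implied constant does not depend on $k$, $\delta$ or $\varepsilon$.

It remains to price the drivers in case (b). If $w=0$, take $\alpha_i=1$ and $\beta_i=\nu_i$, so that $b_i\equiv0$. If $w=1$, use (15) with

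$$y=\nu_i+(Ep)_i+\frac\varepsilon{m-n},\qquad h=\delta.$$

Since $(Ex)_i\le-1/(m-n)$, we have $y\le\nu_i+(Ep^*)_i$, and so $b_i(p^*)=0$. At $p$, (4) gives $|A_i-\delta|\le2m\varepsilon$. Hence (2) gives $b_i(p)/\varepsilon=1/(m-n)+O(\delta)$.

*The trajectory.* In both cases $p^*$ is an NE of every game constructed. For small $\varepsilon$, $p(0)\in\mathbb P$, and Lemma 1 preserves feasibility. Channels $1,\dots,r$ are treated identically, as are the drivers, so $x(k)\in\mathcal V$. Each iteration executes (10) with error $O(\sqrt\delta)\le\delta_0$. By induction and Lemma 4, (11) holds forever. In particular, $\|p(k)-p^*\|\ge\varepsilon\Lambda$ for all $k$. ■

### 4) Proof of Theorem 3

We use multipliers of Zames–Falb type, [12], [13], with a different multiplier for each channel.

Discard an initial segment, so that best responses are always positive on a set $\mathcal A$ and always zero outside it. Powers outside $\mathcal A$ decay geometrically. Put $u=b(p)-p$. For $i\in\mathcal A$, define

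$$Q_i=p_i+u_i+(Ep)_i,\qquad R_i=-\bar p-u_i.$$

By (2), $Q_i=H_i(P_0+R_i)-\nu_i$. Since $H_i$ is increasing, $R_i=\Psi_i'(Q_i)$ for a convex function $\Psi_i$, bounded on the relevant range. Thus

$$R_i(k)[Q_i(k)-Q_i(k-l)]\ge\Psi_i(Q_i(k))-\Psi_i(Q_i(k-l)).\tag{16}$$

From now on, restrict vectors and matrices to $\mathcal A$. Let $\tilde p$ equal $p$ at times $0,\dots,n$ and zero at all other integer times. Define $(sf)(k)=(f(k+1)-f(k))/\mu$, and set

$$\tilde Q=((1+s)I+E)\tilde p,\qquad\tilde R=-(\mathbf{11}^T+sI)\tilde p.$$

These sequences are uniformly bounded and supported in $[-1,n]$. On $[0,n-1]$ they differ from $Q$ and $R$ by geometrically decaying terms. Summing (16) therefore gives

$$\sum_k\tilde R_i(k)[\tilde Q_i(k)-\tilde Q_i(k-l)]\ge-Cl\qquad(l\ge1),\tag{17}$$

with $C$ independent of $n$ and $l$.

The operator $L=(1+s)^{-1}$ averages the delays $l\ge1$ with weights $\mu(1-\mu)^{l-1}$. Hence $L^j$ is an average of delays with mean $j/\mu$. Define

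$$\omega(L)^T=\mathbf 1^T(I+LE)^{-1},\qquad\psi=(1-L/2)^{-1},\qquad\Pi_i=(1-L)\psi\,\omega_i(L).$$

Row and column sums of $E$ are at most $1/6$. Thus $\omega_i(L)=\sum_j\omega_{ij}L^j$, with $\omega_{i0}=1$ and $|\omega_{ij}|\le6^{-j}$. Write $\psi\omega_i=\sum_ja_jL^j$. Then $2^ja_j\in[\frac12,\frac32]$, and for $j\ge1$,

$$a_{j-1}-a_j=a_{j-1}/2-\omega_{ij}\ge2^{-j-1}-6^{-j}>0.$$

Since $\Pi_i=\sum_{j\ge1}(a_{j-1}-a_j)(1-L^j)$, (17) implies

$$-\sum_i\langle\tilde R_i,\Pi_i\tilde Q_i\rangle\le C',\tag{18}$$

with $C'$ independent of $n$.

Now take Fourier transforms, so that $s$ becomes a complex number with $|1+\mu s|=1$. The matrix $B=\operatorname{diag}(\omega(L))(I+LE)$ satisfies

$$\mathbf 1^TB=\mathbf 1^T,\qquad\|B-I\|_2\le\tfrac15+\tfrac65\cdot\tfrac16=\tfrac25.$$

If $\hat p$ is the transform of $\tilde p$, the left side of (18) is the frequency average of

$$\operatorname{Re}(s\psi)\,|\mathbf 1^T\hat p|^2+|s|^2\operatorname{Re}(\psi\,\hat p^*B\hat p).\tag{19}$$

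Here $\operatorname{Re}s=-\mu|s|^2/2$ and $s\psi=s+s/(1+2s)$, where the last summand has nonnegative real part. Since $m\mu\le1$, the first term in (19) is at least $-\frac12|s|^2\|\hat p\|_2^2$.

Because $\mu\le1/3$, $L$ lies in the disc with diameter $[-1/5,1]$. Hence $\psi$ lies in the disc with diameter $[10/11,2]$, on which $|\psi|\le1.1\operatorname{Re}\psi$. It follows that $\operatorname{Re}\psi-\frac25|\psi|\ge28/55$. Thus (19) is at least $|s|^2\|\hat p\|_2^2/110$.

By (18) and Parseval's identity, $\sum_k\|u(k)\|_2^2<\infty$. As in Corollary 1, every limit point $p^*$ is then an NE in $\mathbb P$. It vanishes outside $\mathcal A$, and on $\mathcal A$ it satisfies

$$(I+E)p^*=H(P_0-\bar p^*)-\nu.$$

Multiplication by the positive vector $\omega(1)^T$ gives

$$\bar p^*=\sum_{i\in\mathcal A}\omega_i(1)\,[H_i(P_0-\bar p^*)-\nu_i].$$

The right side is nonincreasing in $\bar p^*$. This determines $\bar p^*$, and hence $p^*$, so the trajectory converges.

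For the last assertion, linearize at an inner NE. The linear system has the same form, with $Q_i=h_iR_i$ and $h_i>0$. The preceding argument shows that all its bounded solutions tend to zero, so it has no eigenvalue on the unit circle. The same holds with the $h_i$ fixed and $E$ replaced by $\theta E$, for every $\theta\in[0,1]$. At $\theta=0$, Lemma 3 with $d_i=1/(1+h_i)$ shows that the spectral radius is less than one. By continuity of the eigenvalues, it is less than one at $\theta=1$. ■
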